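\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\yt}{\tilde{y}}

\title{A Short Convergence Proof for Accelerated Cyclic Coordinate\\
Dual Averaging with Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic block coordinate methods are easy to run and hard to analyze, because
each block of the gradient is evaluated at a different point. The A-CODER method
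of Lin, Song, and Diakonikolas compensates for this by gradient extrapolation and
attains an accelerated rate for composite convex minimization. We give a
self-contained, one-page proof of their convergence theorem, with the same
algorithm, assumptions, and step sizes, and with no loss in the constants. The
proof is a single induction on the classical estimate sequence built from exact
gradients. It needs no error sequence and uses smoothness through one elementary
inequality. The same approach gives a short proof of a stronger bound for the
variance-reduced variant, VR-A-CODER. We also correct two of the originally
stated growth estimates for the step sizes, which can fail in the first iterations.
\end{abstract}

\section{Introduction}

A cyclic block coordinate method sweeps through the blocks of variables in a
fixed order, updating each one with the most recent values of the others. The
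partial gradients collected in one sweep need not form the gradient at any point,
and no expectation is available to remove the discrepancy, as it is for randomized
methods \citep{nesterov2012}. The bounds of \citet{beck2013} pay for this
discrepancy with an explicit dependence on the number of blocks.

\citet{song2023} removed the explicit dependence by combining an extrapolation
step with a block Lipschitz condition stated in Mahalanobis seminorms.
\citet{lin2023} then obtained an accelerated method, A-CODER, whose optimality gap
after $k$ cycles is $O(L\|x_0-x^*\|^2/k^2)$, where $L$ summarizes the block
conditions. Their proof has four stages. It establishes a descent lemma by
integrating along each block. It then bounds the gap by a sum of error terms,
using an estimate sequence built from the extrapolated gradients. Next, it bounds
each error term by two telescoping differences that involve three consecutive
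iterates. Finally, it estimates the boundary terms left by the telescoping. The
purpose of this paper is to show that this bookkeeping can be avoided.

\subsection{Contributions}

The problem under consideration is
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^d}\ \bar f(x),\qquad \bar f=f+g,
\end{equation}
with $f$ convex and smooth, and $g$ block separable and $\gamma$-strongly convex
for some $\gamma\ge0$. We reprove Theorem~1 of \citet{lin2023}\footnote{Theorem
numbers, algorithm numbers, and corrections refer to the arXiv version of March
2023.} without using any of their lemmas. The argument rests on three observations.

First, the extrapolation terms cancel inside the algorithm. The dual vector of
A-CODER equals the weighted sum of the \emph{exact} gradients, minus the residual
of the latest cycle alone. We can therefore use the ordinary estimate sequence
$\Psi_k$ of the full-gradient method, which the iterate $v_k$ minimizes up to a
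linear perturbation.

Second, the conclusion of the theorem, written for $\Psi_k$, is a sufficient
induction hypothesis:
\[
\Psi_k(u)\ \ge\ A_k\bar f(y_k)+\tfrac{3}{10}(1+A_k\gamma)\|u-v_k\|^2
\qquad\text{for all }u .
\]
Here $y_k$ is the output point and $A_k$ is the sum of the step sizes. The
hypothesis contains no residual and no earlier iterate, so no error term passes
from one cycle to the next and no boundary term remains at the end.

Third, the induction needs only a bound on the \emph{sum} of the linearization
error and the squared residual. This sum is easier to bound sharply enough than
the linearization error by itself: the gradient inequality for convex functions
suffices, and no integration is required (Lemma~\ref{lem:cycle}).

The first and third observations extend to finite sums. There they yield the
convergence bound in Theorem~2 of \citet{lin2023}, with the coefficient $9/64$ of
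the distance term improved to $3/8$.

Each of the two original theorems ends with lower bounds on the sum of the step
sizes, and in each case one of these bounds can fail at small iteration counts. We
give counterexamples, prove corrected bounds, and recover the printed ones after
an explicit number of iterations.

\subsection{Further Discussion of Related Work}

The closest work is \citet{lin2023}, to whom the algorithms and the theorems are
due; we are not aware of another proof of their results. The block-by-block path
and the residual estimate in our Lemma~\ref{lem:cycle} come from that paper and
from \citet{song2023}. Later work on cyclic methods includes computer-assisted
worst-case analysis \citep{kamri2025} and adaptive methods for variational
inequalities \citep{wei2026}.

Our tools are standard. The induction follows Nesterov's estimate sequence
technique \citep{nesterov2004}, in the form used for the method of similar
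triangles \citep{gasnikov2018}. A sum of exact past gradients plus a guess for the
current one is the defining feature of optimistic follow-the-regularized-leader
\citep{rakhlin2013}, whose connection to acceleration is developed by
\citet{cutkosky2019} and \citet{joulani2020}, among others. \citet{gao2025} analyze
dual averaging with error feedback through the model built from uncorrupted
gradients, as we do. They follow its exact minimizer as a virtual iterate, which
our argument does not need. Absorbing a relative error into a quadratic term is
familiar from inexact accelerated proximal methods \citep{monteiro2013}.

For finite sums, we bound the variance of the SVRG estimator \citep{johnson2013}
by a Bregman divergence, as in \citet{allenzhu2017}. The summation over epochs and
the doubly logarithmic initial phase of the step sizes follow \citet{song2020}.

\subsection{Outline of the Paper}

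Section~\ref{sec:prelim} fixes notation and assumptions. Sections~\ref{sec:acoder}
and~\ref{sec:vr} state the algorithms, lemmas, and theorems for A-CODER and
VR-A-CODER, and Section~\ref{sec:disc} comments on the argument. The complete
proofs are in Appendices~\ref{app:acoder} and~\ref{app:vr}, respectively.

\section{Notation and Preliminaries}\label{sec:prelim}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and
$\|h\|_Q^2=h^TQh$ for positive semidefinite $Q$. The coordinates of $\R^d$ are
split into $m$ consecutive blocks. We write $x^{(j)}$ and $\nabla^{(j)}f$ for the
$j$th blocks of $x$ and $\nabla f$. The vector $h_{\ge j}$ is $h$ with its first
$j-1$ blocks set to zero. The matrix $Q_{\ge j}$ is obtained by doing the same to
the rows and columns of $Q$, so that $\|h\|_{Q_{\ge j}}=\|h_{\ge j}\|_Q$. For $A>0$,
$\prox_{Ag}(c)$ is the minimizer of $Ag+\frac12\|\cdot-c\|^2$.

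\paragraph{Problem definition.}
We work with \eqref{eq:P} under the hypotheses of \citet{lin2023}.

\begin{assumption}\label{as:g}
The function $g(x)=\sum_{j=1}^m g^j(x^{(j)})$ is proper, convex, and lower
semicontinuous. For some $\gamma\ge0$, it satisfies
$g(y)\ge g(x)+\ip{g'}{y-x}+\frac\gamma2\|y-x\|^2$ for all $x,y$ and all
$g'\in\partial g(x)$.
\end{assumption}

\begin{assumption}\label{as:f}
The function $f:\R^d\to\R$ is convex and differentiable, and
$\|\nabla^{(j)}f(x)-\nabla^{(j)}f(y)\|\le\|x-y\|_{Q^j}$ for all $x,y,j$, where
$Q^1,\dots,Q^m$ are positive semidefinite. The constant $L>0$ satisfies
$L^2\ge2\|\tilde Q\|$, where
$\tilde Q=\sum_{j=1}^m[(Q^j)_{\ge j}+(Q^j)_{\ge j+1}]$.
\end{assumption}

The original paper takes $L^2=2\|\tilde Q\|$. Written out, the condition on $L$ is
\begin{equation}\label{eq:L}
\sum_{j=1}^m\Big(\|h_{\ge j}\|_{Q^j}^2+\|h_{\ge j+1}\|_{Q^j}^2\Big)
\le\frac{L^2}{2}\|h\|^2\qquad\text{for all }h\in\R^d .
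\end{equation}
We denote the linearization error of $f$ and the linearized objective by
\[
D_f(u,x)=f(u)-f(x)-\ip{\nabla f(x)}{u-x},\qquad
\ell_x(u)=f(x)+\ip{\nabla f(x)}{u-x}+g(u).
\]
Thus $\ell_x$ is convex and $\ell_x=\bar f-D_f(\cdot,x)\le\bar f$. Finally, if
$v=\prox_{Ag}(c)$, then $(c-v)/A\in\partial g(v)$, so by Assumption~\ref{as:g} the
function $\phi=Ag+\frac12\|\cdot-c\|^2$ satisfies
\begin{equation}\label{eq:prox}
\phi(u)\ge\phi(v)+\frac{1+A\gamma}{2}\|u-v\|^2\qquad\text{for all }u .
\end{equation}

\section{Accelerated Cyclic Algorithm}\label{sec:acoder}

Algorithm~\ref{alg:acoder} is A-CODER. A cycle moves from $x_k$ to $y_k$ one block
at a time, and the partial gradients $p_k$ that it collects differ from
$\nabla f(x_k)$. For a cycle from $x$ to $y$, we call this difference the
\emph{residual} $r_f(x,y)$. Its blocks are
\[
r_f^{(j)}(x,y)=\nabla^{(j)}f(x)
-\nabla^{(j)}f(x^{(1)},\dots,x^{(j)},y^{(j+1)},\dots,y^{(m)}).
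\]
Smoothness enters the analysis only through the following inequality.

\begin{lemma}\label{lem:cycle}
Under Assumption~\ref{as:f}, for all $x,y\in\R^d$,
\begin{equation}\label{eq:cycle}
D_f(y,x)+\frac1{2L}\|r_f(x,y)\|^2\le\frac{3L}{4}\|y-x\|^2 .
\end{equation}
\end{lemma}

\begin{algorithm}[t]
\caption{A-CODER \citep[Algorithm~1]{lin2023}}\label{alg:acoder}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $y_0=v_0=x_0\in\dom(g)$, $p_0=\nabla f(x_0)$,
$z_0=0$, $a_0=A_0=0$
\FOR{$k=1,2,\dots$}
\STATE Let $a_k>0$ and $A_k=A_{k-1}+a_k$ satisfy
$\frac{La_k^2}{A_k}=\frac25(1+A_{k-1}\gamma)$
\STATE $x_k=(A_{k-1}y_{k-1}+a_kv_{k-1})/A_k$
\FOR{$j=m,\dots,1$}
\STATE $p_k^{(j)}=\nabla^{(j)}f(x_k^{(1)},\dots,x_k^{(j)},y_k^{(j+1)},\dots,y_k^{(m)})$
\STATE $z_k^{(j)}=z_{k-1}^{(j)}+a_kp_k^{(j)}
+a_{k-1}\big(\nabla^{(j)}f(x_{k-1})-p_{k-1}^{(j)}\big)$
\STATE $v_k^{(j)}=\prox_{A_kg^j}(x_0^{(j)}-z_k^{(j)})$
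\STATE $y_k^{(j)}=(A_{k-1}y_{k-1}^{(j)}+a_kv_k^{(j)})/A_k$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $\sigma_k=1+A_k\gamma$ and $r_k=\nabla f(x_k)-p_k=r_f(x_k,y_k)$. Our estimate
sequence is
\[
\Psi_k(u)=\frac12\|u-x_0\|^2+\sum_{i=1}^ka_i\ell_{x_i}(u),
\]
which involves exact gradients only. Although $v_k$ need not minimize $\Psi_k$, the
defect depends on no residual other than $r_k$.

\begin{lemma}\label{lem:tilt}
For all $k\ge1$ and $u\in\dom(g)$,
\[
\Psi_k(u)\ge\Psi_k(v_k)+a_k\ip{r_k}{u-v_k}+\frac{\sigma_k}{2}\|u-v_k\|^2 .
\]
\end{lemma}

In each step of the induction, Lemma~\ref{lem:cycle} shows that $\Psi_k(v_k)$
exceeds $A_k\bar f(y_k)$ by at least $\frac{A_k}{2L}\|r_k\|^2$. This surplus
completes the square with the inner product in Lemma~\ref{lem:tilt}, and the main
theorem follows.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:g} and~\ref{as:f}, the iterates of
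Algorithm~\ref{alg:acoder} satisfy, for all $k\ge1$ and $u\in\dom(g)$,
\begin{equation}\label{eq:main}
\bar f(y_k)-\bar f(u)+\frac{3(1+A_k\gamma)}{10A_k}\|u-v_k\|^2
\le\frac{\|u-x_0\|^2}{2A_k}.
\end{equation}
If $x^*$ minimizes $\bar f$ and $R=\|x_0-x^*\|$, then
\begin{equation}\label{eq:cons}
\bar f(y_k)-\bar f(x^*)\le\frac{R^2}{2A_k},\quad
\|v_k-x^*\|^2\le\frac{5R^2}{3(1+A_k\gamma)},\quad
\|y_k-x^*\|^2\le\frac{5R^2}{3A_k}\sum_{i=1}^k\frac{a_i}{1+A_i\gamma}.
\end{equation}
Moreover, with $\rho=\sqrt{2\gamma/(5L)}$,
\begin{equation}\label{eq:growth}
A_k\ge\max\Big\{\frac{2}{5L}(1+\rho)^{k-1},\ \frac{k^2}{10L}\Big\}.
\end{equation}
\end{theorem}

Bounds \eqref{eq:main} and \eqref{eq:cons} are slightly stronger than the original
ones, which have $1+A_{k-1}\gamma$ and $1+A_{i-1}\gamma$ in place of $1+A_k\gamma$
and $1+A_i\gamma$. In \eqref{eq:growth}, the original statement has the exponent
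$k$, while its proof gives $k-1$. The exponent $k$ can fail for $k=1,2$. It is
valid for every $k\ge3$, as we check in Appendix~\ref{app:exponent}.

\paragraph{Adaptive A-CODER.}
Step $k$ of the induction uses $L$ only in the rule for $a_k$ and in
\eqref{eq:cycle} at the pair $(x_k,y_k)$. Hence \eqref{eq:main} and \eqref{eq:cons}
remain true if cycle $k$ uses any $L_k>0$ for which that one inequality holds. This
gives a backtracking test, and the test is passed whenever $L_k\ge L$. It differs
from the test in \citet{lin2023}, which does not involve the residual.

\section{Variance Reduced A-CODER}\label{sec:vr}

We turn to finite sums, for which smoothness is imposed on every component.

\begin{assumption}\label{as:sum}
We have $f=\frac1n\sum_{t=1}^nf_t$, and each $f_t$ satisfies
Assumption~\ref{as:f} with the same constant $L$.
\end{assumption}

Algorithm~\ref{alg:vr} is the version of VR-A-CODER for which Theorem~2 of
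\citet{lin2023} is stated. Each epoch has $K\ge1$ cycles. We have written the
minimizations as proximal steps and numbered the cycles consecutively: cycle $k$ of
epoch $s\ge2$ has index $i=(s-2)K+k$, and the initial full-gradient step has index
$0$. Let $I_s$ be the set of indices in epoch $s$, and for $i\ge0$ let
$w_{i,j}=(x_i^{(1)},\dots,x_i^{(j)},y_i^{(j+1)},\dots,y_i^{(m)})$.

\begin{algorithm}[t]
\caption{VR-A-CODER \citep[Algorithm~4]{lin2023}}\label{alg:vr}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $x_0\in\dom(g)$, $a_1=A_1=B_0=\frac1{4L}$,
$b_0=a_1/K$, $z_0=a_1\nabla f(x_0)$
\STATE $\yt_1=y_0=v_0=\prox_{B_0g}(x_0-z_0)$
\FOR{$s=2,3,\dots$}
\STATE $a_s=\sqrt{KA_{s-1}(1+A_{s-1}\gamma)/(8L)}$, \ $A_s=A_{s-1}+a_s$
\FOR{$i\in I_s$, in increasing order}
\STATE $b_i=a_s/K$, \ $B_i=B_{i-1}+b_i$, \ $x_i=(A_{s-1}\yt_{s-1}+a_sv_{i-1})/A_s$
\FOR{$j=m,\dots,1$}
\STATE Draw $t$ uniformly from $\{1,\dots,n\}$, independently of the past
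\STATE $\tilde\nabla_i^{(j)}=\nabla^{(j)}f_t(w_{i,j})-\nabla^{(j)}f_t(\yt_{s-1})
+\nabla^{(j)}f(\yt_{s-1})$
\STATE $q_i^{(j)}=\tilde\nabla_i^{(j)}
+\frac{b_{i-1}}{b_i}\big(\nabla^{(j)}f_t(x_{i-1})-\nabla^{(j)}f_t(w_{i-1,j})\big)$
\STATE $z_i^{(j)}=z_{i-1}^{(j)}+b_iq_i^{(j)}$, \
$v_i^{(j)}=\prox_{B_ig^j}(x_0^{(j)}-z_i^{(j)})$
\STATE $y_i^{(j)}=(A_{s-1}\yt_{s-1}^{(j)}+a_sv_i^{(j)})/A_s$
\ENDFOR
\ENDFOR
\STATE $\yt_s=\frac1K\sum_{i\in I_s}y_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Set $\tau_0=1$ and $\tau_i=1+A_{s-1}\gamma$ for $i\in I_s$. For $i\ge0$, the
weighted residuals of the components, their mean, and their mean square are
\[
e_i^t=b_i\,r_{f_t}(x_i,y_i),\qquad e_i=\frac1n\sum_{t=1}^ne_i^t,\qquad
V_i=\frac1n\sum_{t=1}^n\|e_i^t\|^2\ \ge\ \|e_i\|^2 .
\]
For $i\ge1$, define the sampling noise $\xi_i$ by
\begin{equation}\label{eq:xi}
b_iq_i=b_i\nabla f(x_i)-e_i+e_{i-1}+\xi_i .
\end{equation}
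All the probabilistic reasoning is contained in the next lemma.

\begin{lemma}\label{lem:noise}
For $i\in I_s$ and fixed $u\in\R^d$, we have $\E\ip{\xi_i}{u-v_{i-1}}=0$ and
\[
\frac{2}{3\tau_i}\,\E\|\xi_i+e_{i-1}\|^2
\le\E\Big[\frac{2(V_i+V_{i-1})}{\tau_i}+\frac{A_{s-1}}{K}D_f(\yt_{s-1},x_i)\Big].
\]
\end{lemma}

In this section and in Appendix~\ref{app:vr}, the estimate sequence is
\begin{align*}
\Psi_0(u)&=\tfrac12\|u-x_0\|^2+a_1\ell_{x_0}(u)+\ip{e_0}{u-x_0},\\
\Psi_i(u)&=\Psi_{i-1}(u)+b_i\ell_{x_i}(u)+\ip{\xi_i}{u-v_{i-1}} .
\end{align*}
The term with $e_0$ is present because the first cycle applies a correction to the
initial step, even though that step used an exact gradient. Progress is measured by
$P_i=\Psi_i(v_i)-2V_i/\tau_i$.

\begin{lemma}\label{lem:step}
For $i\in I_s$, we have
$\E[P_i-P_{i-1}]\ge\frac1K\E\big[A_s\bar f(y_i)-A_{s-1}\bar f(\yt_{s-1})\big]$.
\end{lemma}

Summing over the cycles gives the guarantee for VR-A-CODER.

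\begin{theorem}\label{thm:vr}
Let Assumptions~\ref{as:g} and~\ref{as:sum} hold, and let $K\ge1$, $S\ge2$, and
$N=(S-1)K$. For every fixed $u\in\dom(g)$, the iterates of Algorithm~\ref{alg:vr}
satisfy
\begin{equation}\label{eq:vr}
\E[\bar f(\yt_S)-\bar f(u)]+\frac{3(1+A_S\gamma)}{8A_S}\E\|u-v_N\|^2
\le\frac{5\|u-x_0\|^2}{8A_S}.
\end{equation}
If $x^*$ minimizes $\bar f$ and $R=\|x_0-x^*\|$, then
\[
\E[\bar f(\yt_S)-\bar f(x^*)]\le\frac{5R^2}{8A_S},\qquad
\E\|v_N-x^*\|^2\le\frac{5R^2}{3(1+A_S\gamma)} .
\]
Moreover, with $s_0=\lceil\log_2\log_2(2K)\rceil$ and $(\cdot)_+=\max\{\cdot,0\}$,
\begin{equation}\label{eq:vrgrowth}
A_S\ge\max\bigg\{\frac{K(S-s_0)_+^2}{50L},\
\frac1{4L}\Big(1+\sqrt{\frac{K\gamma}{8L}}\Big)^{S-1}\bigg\}.
\end{equation}
\end{theorem}

The original theorem has $\frac9{64}(1+A_{S-1}\gamma)$ where \eqref{eq:vr} has
$\frac38(1+A_S\gamma)$. It also asserts that $A_S\ge KS^2/(64L)$ for all $S\ge2$,
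which is false: for $\gamma=0$ and $K=32$, one has $A_2=5/(4L)<2/L$. Since
$(8/9)^2/50>1/64$, that assertion does follow from \eqref{eq:vrgrowth} once
$S\ge9s_0$.

\section{Discussion}\label{sec:disc}

The induction accounts for both numerical constants in Theorem~\ref{thm:main}.
Suppose that the step sizes obey $La_k^2/A_k=\theta\sigma_{k-1}$ and that the
hypothesis carries the term $c\,\sigma_k\|u-v_k\|^2$. Applying
Lemma~\ref{lem:cycle} requires $c\ge3\theta/4$, and completing the square returns
the coefficient $(1-\theta)/2$. The induction therefore closes when
$3\theta/4\le c\le(1-\theta)/2$. The largest admissible $\theta$ is $2/5$, and then
$c=3/10$.

Inequality \eqref{eq:cycle} could also be obtained by adding two estimates of
\citet{lin2023}, namely $D_f(y,x)\le\frac L2\|y-x\|^2$ and
$\|r_f(x,y)\|^2\le\frac{L^2}2\|y-x\|^2$. Each of these uses the whole of
\eqref{eq:L}. Our proof charges the first term in \eqref{eq:L} to the linearization
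error and the second to the residual. This saving is what allows the plain gradient
inequality to replace integration at no cost in the constants.

\newpage
\appendix

\section{Proofs for A-CODER}\label{app:acoder}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Let $h=y-x$ and $w_j=x+h_{\ge j+1}$, so that $w_0=y$ and $w_m=x$. By convexity,
$f(w_{j-1})-f(w_j)\le\ip{\nabla^{(j)}f(w_{j-1})}{h^{(j)}}$. Sum over $j$, then apply
Young's inequality and Assumption~\ref{as:f}:
\[
D_f(y,x)\le\sum_{j=1}^m\ip{\nabla^{(j)}f(w_{j-1})-\nabla^{(j)}f(x)}{h^{(j)}}
\le\frac L2\|h\|^2+\frac1{2L}\sum_{j=1}^m\|h_{\ge j}\|_{Q^j}^2 .
\]
The same assumption gives
\begin{equation}\label{eq:res}
\|r_f(x,y)\|^2\le\sum_{j=1}^m\|h_{\ge j+1}\|_{Q^j}^2 .
\end{equation}
Add $\frac1{2L}$ times \eqref{eq:res} to the previous display and use \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
The update of $z_k$ reads $z_k+a_kr_k=z_{k-1}+a_{k-1}r_{k-1}+a_k\nabla f(x_k)$, so
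$z_k+a_kr_k=\sum_{i=1}^ka_i\nabla f(x_i)$. Hence $\Psi_k(u)-a_k\ip{r_k}{u}$ differs
from $A_kg(u)+\frac12\|u-(x_0-z_k)\|^2$ by a constant. By separability,
$v_k=\prox_{A_kg}(x_0-z_k)$, so the claim is \eqref{eq:prox}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $k$ that
\begin{equation}\label{eq:ind}
\Psi_k(u)\ge A_k\bar f(y_k)+\frac{3\sigma_k}{10}\|u-v_k\|^2
\qquad\text{for all }u\in\dom(g).
\end{equation}
This implies \eqref{eq:main}, because $\ell_{x_i}\le\bar f$ gives
$\Psi_k(u)\le A_k\bar f(u)+\frac12\|u-x_0\|^2$.

For $k=0$, \eqref{eq:ind} holds since $\frac12\ge\frac3{10}$. Let $k\ge1$, and
recall that $La_k^2/A_k=\frac25\sigma_{k-1}$ and
$y_k-x_k=\frac{a_k}{A_k}(v_k-v_{k-1})$. Use, in turn, the induction hypothesis at
$u=v_k$ together with $\bar f\ge\ell_{x_k}$, the convexity of $\ell_{x_k}$, and
Lemma~\ref{lem:cycle}:
\begin{align*}
\Psi_k(v_k)
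&\ge A_{k-1}\ell_{x_k}(y_{k-1})+a_k\ell_{x_k}(v_k)
+\frac{3\sigma_{k-1}}{10}\|v_k-v_{k-1}\|^2\\
&\ge A_k\Big(\ell_{x_k}(y_k)+\frac{3L}4\|y_k-x_k\|^2\Big)
\ \ge\ A_k\bar f(y_k)+\frac{A_k}{2L}\|r_k\|^2 .
\end{align*}
By Young's inequality,
\[
\frac{A_k}{2L}\|r_k\|^2+a_k\ip{r_k}{u-v_k}
\ge-\frac{La_k^2}{2A_k}\|u-v_k\|^2\ge-\frac{\sigma_k}5\|u-v_k\|^2 .
\]
Substituting both displays into Lemma~\ref{lem:tilt} gives \eqref{eq:ind}, as
$\frac12-\frac15=\frac3{10}$.

For $u=x^*$, the gap and the distance term in \eqref{eq:main} are both nonnegative,
which gives the first two bounds in \eqref{eq:cons}. The third follows by Jensen's
inequality, since $y_k=\frac1{A_k}\sum_{i=1}^ka_iv_i$. Finally, the step size rule
gives $A_1=\frac2{5L}$, $a_k\ge\rho A_{k-1}$, and
$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{a_k}{2\sqrt{A_k}}\ge\frac1{\sqrt{10L}}$. These
imply \eqref{eq:growth}.
\end{proof}

\subsection{The Exponent in the Growth Bound}\label{app:exponent}

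This subsection serves only to compare \eqref{eq:growth} with the bound printed in
\citet{lin2023}. With $\beta_k=A_k/A_1$, that bound reads $\beta_k\ge(1+\rho)^k$.
Solving the step size rule gives
\[
\beta_k=\beta_{k-1}+\tfrac12\sigma_{k-1}
+\sqrt{\tfrac14\sigma_{k-1}^2+\sigma_{k-1}\beta_{k-1}},
\qquad\sigma_{k-1}=1+\rho^2\beta_{k-1}.
\]
For $\rho=1$ we get $\beta_1=1<2$ and $\beta_2=2+\sqrt3<4$, so the printed bound can
fail for $k=1,2$. For any $\rho$, the square root is at least $(\sigma_1+1)/2$ when
$k=2$, and at least $\rho\beta_2$ when $k=3$. Thus $\beta_2\ge\frac52+\rho^2$ and
\[
\beta_3\ge\big(\tfrac52+\rho^2\big)\big(1+\rho+\tfrac12\rho^2\big)
=(1+\rho)^3+\tfrac12(\rho^2-1)^2+\tfrac14(\rho-1)^2+\tfrac34 .
\]
Since $\beta_k\ge(1+\rho)\beta_{k-1}$, the printed bound holds for every $k\ge3$.

\section{Proofs for VR-A-CODER}\label{app:vr}

Every random variable below takes finitely many values, so all expectations exist.

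\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $c_i^t=b_i(\nabla f_t(x_i)-\nabla f_t(\yt_{s-1}))$ and
$c_i=\frac1n\sum_tc_i^t$. If $t$ is the index drawn for block $j$ of cycle $i$, then
the definition of $q_i$ and \eqref{eq:xi} give
\begin{equation}\label{eq:split}
(\xi_i+e_{i-1})^{(j)}=(c_i^t-c_i)^{(j)}-(e_i^t-e_i)^{(j)}+(e_{i-1}^t)^{(j)} .
\end{equation}
Condition on all draws before this one. They determine $v_{i-1}$, $x_i$,
$\yt_{s-1}$, and $w_{i,j}$, the last because it involves only blocks $j+1,\dots,m$
of $y_i$. Hence they determine the $j$th blocks of $c_i^t$, $e_i^t$, and
$e_{i-1}^t$ for each of the $n$ possible values of $t$. The three terms in
\eqref{eq:split} therefore have conditional means $0$, $0$, and $e_{i-1}^{(j)}$. So
$\xi_i^{(j)}$ has conditional mean zero, and summing over $j$ proves the first claim.

Next, apply $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$ to \eqref{eq:split}, bound
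the two conditional variances by second moments, and sum over $j$:
\begin{equation}\label{eq:three}
\E\|\xi_i+e_{i-1}\|^2\le3\,\E\Big[\frac1n\sum_{t=1}^n\|c_i^t\|^2+V_i+V_{i-1}\Big].
\end{equation}
The first term is handled by the usual cocoercivity argument. For any $x,y$, put
$\Delta=\nabla f_t(y)-\nabla f_t(x)$ and $y'=y-\frac2{3L}\Delta$. By convexity and
Lemma~\ref{lem:cycle},
\[
0\le D_{f_t}(y',x)=D_{f_t}(y,x)+\ip{\Delta}{y'-y}+D_{f_t}(y',y)
\le D_{f_t}(y,x)-\frac1{3L}\|\Delta\|^2 .
\]
Take $y=\yt_{s-1}$ and $x=x_i$, and average over $t$. Since
$b_i^2=A_{s-1}\tau_i/(8LK)$, we obtain
\[
\frac1n\sum_{t=1}^n\|c_i^t\|^2\le3Lb_i^2\,D_f(\yt_{s-1},x_i)
\le\frac{\tau_iA_{s-1}}{2K}D_f(\yt_{s-1},x_i).
\]
Substituting this into \eqref{eq:three} proves the second claim.
\end{proof}

The remaining proofs use the analogue of Lemma~\ref{lem:tilt}. By \eqref{eq:xi},
\[
z_i+e_i=a_1\nabla f(x_0)+e_0+\sum_{l=1}^i\big(b_l\nabla f(x_l)+\xi_l\big).
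\]
Hence $\Psi_i(u)-\ip{e_i}{u}$ differs from $B_ig(u)+\frac12\|u-(x_0-z_i)\|^2$ by a
constant, and \eqref{eq:prox} gives, for all $i\ge0$ and all $u$,
\begin{equation}\label{eq:vrtilt}
\Psi_i(u)\ge\Psi_i(v_i)+\ip{e_i}{u-v_i}+\frac{1+B_i\gamma}2\|u-v_i\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\delta=v_i-v_{i-1}$. Apply \eqref{eq:vrtilt} to $\Psi_{i-1}$ at $u=v_i$, note
that $B_{i-1}\ge A_{s-1}$, and use Young's inequality:
\begin{align*}
\Psi_i(v_i)-\Psi_{i-1}(v_{i-1})
&\ge b_i\ell_{x_i}(v_i)+\ip{\xi_i+e_{i-1}}{\delta}+\frac{\tau_i}2\|\delta\|^2\\
&\ge b_i\ell_{x_i}(v_i)+\frac{\tau_i}8\|\delta\|^2
-\frac2{3\tau_i}\|\xi_i+e_{i-1}\|^2 .
\end{align*}
We bound these three terms in order. By convexity of
$\ell_{x_i}=\bar f-D_f(\cdot,x_i)$,
\[
b_i\ell_{x_i}(v_i)\ge\frac{A_s}K\big(\bar f(y_i)-D_f(y_i,x_i)\big)
-\frac{A_{s-1}}K\big(\bar f(\yt_{s-1})-D_f(\yt_{s-1},x_i)\big).
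\]
We have $y_i-x_i=\frac{a_s}{A_s}\delta$ and
$\frac{La_s^2}{KA_s}\le\frac{\tau_i}8$. So Lemma~\ref{lem:cycle}, averaged over the
components $f_t$, gives
\[
\frac{\tau_i}8\|\delta\|^2\ge\frac{LA_s}K\|y_i-x_i\|^2
\ge\frac{A_s}K\Big(D_f(y_i,x_i)+\frac{V_i}{2Lb_i^2}\Big)
\ge\frac{A_s}KD_f(y_i,x_i)+\frac{4V_i}{\tau_i}.
\]
Lemma~\ref{lem:noise} bounds the third term in expectation. When the three bounds
are added, all terms with $D_f$ cancel, leaving
\[
\E[\Psi_i(v_i)-\Psi_{i-1}(v_{i-1})]
\ge\E\Big[\frac{A_s\bar f(y_i)-A_{s-1}\bar f(\yt_{s-1})}K
+\frac{2V_i}{\tau_i}-\frac{2V_{i-1}}{\tau_i}\Big].
\]
The lemma follows because $\tau_i\ge\tau_{i-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vr}]
We begin with the initial step, which is deterministic. Let $\delta=v_0-x_0$. As
$b_0\le a_1=\frac1{4L}$, inequalities \eqref{eq:res} and \eqref{eq:L} for the
components give $V_0\le\frac1{32}\|\delta\|^2$. Lemma~\ref{lem:cycle}, averaged over
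the components, gives $a_1D_f(v_0,x_0)\le\frac3{16}\|\delta\|^2$. Also,
$\ip{e_0}{\delta}\ge-\frac18\|\delta\|^2-2V_0$ by Young's inequality. Therefore
\[
P_0\ge a_1\bar f(v_0)+\Big(\frac12-\frac3{16}-\frac18\Big)\|\delta\|^2-4V_0
\ge A_1\bar f(\yt_1)+2V_0 .
\]
Now sum Lemma~\ref{lem:step} over $i=1,\dots,N$, using
$\frac1K\sum_{i\in I_s}\bar f(y_i)\ge\bar f(\yt_s)$. This gives
\[
\E P_N\ge A_S\,\E\bar f(\yt_S)+2V_0 .
\]
We have $B_N=A_S$, $\tau_N\le1+A_S\gamma$, and
$\ip{e_N}{u-v_N}\ge-2V_N/\tau_N-\frac{\tau_N}8\|u-v_N\|^2$. So \eqref{eq:vrtilt}
yields
\[
\Psi_N(u)\ge P_N+\frac{3(1+A_S\gamma)}8\|u-v_N\|^2 .
\]
In the other direction, $\ell_{x_i}\le\bar f$ and the first claim of
Lemma~\ref{lem:noise} give
\[
\E\Psi_N(u)\le A_S\bar f(u)+\frac12\|u-x_0\|^2+\ip{e_0}{u-x_0}
\le A_S\bar f(u)+\frac58\|u-x_0\|^2+2V_0 .
\]
The last three displays prove \eqref{eq:vr}, and the choice $u=x^*$ gives the two
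bounds that follow it.

It remains to prove \eqref{eq:vrgrowth}. The geometric bound follows from
$a_s\ge A_{s-1}\sqrt{K\gamma/(8L)}$. For the quadratic bound, put
$\alpha_s=8LA_s/K$. Then $\alpha_1=2/K\ge1/(2K)$ and
$\alpha_{s+1}\ge\alpha_s+\sqrt{\alpha_s}$. Hence
$\alpha_{s_0+1}\ge(2K)^{-2^{-s_0}}\ge\frac12$ and $\alpha_{s_0+2}\ge1$. For
$\alpha\ge1$ we have $\alpha+\sqrt\alpha\ge(\sqrt\alpha+\frac25)^2$. By induction,
$\sqrt{\alpha_S}\ge\frac25(S-s_0)$ for all $S>s_0$, which is the required bound.
\end{proof}

\end{document}
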